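# On Exponentially Sized MDP Succinct Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy of a succinctly represented Markov Decision Process (MDP) can be used only if it fits in the available memory. This paper studies the problem of deciding whether an MDP with a unary horizon has a history-dependent policy of a given reward and circuit size, when the size is written in binary. Liberatore (2004) proved this problem PSPACE-hard, left its membership in PSPACE open, and showed that its EXP-hardness would separate P from PSPACE. It is shown here that the problem is NEXP-complete if the permanent requires nondeterministic circuits of size $2^{m^\epsilon}$ for some $\epsilon>0$. It is also NEXP-complete, under nonuniform reductions, if quantified Boolean formulas with $L$ variables require ordinary circuits of size $2^{L^{2/3+\epsilon}}$. A lower bound of the latter kind, with some positive exponent, is necessary unless NEXP has subexponential-space algorithms. Under a third lower bound, hardness persists when both size and reward are only approximated, within exponential factors. All the assumptions are worst-case, and none is cryptographic.

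## 1. Introduction

Markov Decision Processes are the standard model of planning with probabilistic actions (Puterman, 1994). When states are assignments to Boolean variables, neither the MDP nor its policies can be stored as tables, and both are represented by circuits. A small MDP need not have a small optimal policy, unless PSPACE has polynomial-size circuits (Liberatore, 2004; Allender, Arora, Kearns, Moore, & Russell, 2002). The natural planning problem is therefore whether a given reward can be obtained by a policy of a given size.

For history-dependent policies and a unary horizon, two versions of this problem are understood. With no size bound it is PSPACE-complete (Mundhenk, Goldsmith, Lusena, & Allender, 2000). With a unary size bound it is $\mathrm{NP^{PP}}$-complete (Liberatore, 2004). The remaining version has a binary size bound, so that the policy may be much larger than the MDP but much smaller than a table. Liberatore (2004, Section 7) proved it PSPACE-hard and left open whether it is in PSPACE. He also showed that it is in P if P = PSPACE. An unconditional proof of EXP-hardness is thus out of reach.

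The problem is in NEXP, and the obvious attempt at proving it NEXP-hard is to question the policy about an exponentially long proof. This fails because a history-dependent policy sees the whole question and can invent answers to suit it. Nothing can be hidden from it, since the MDP is fully observable. Moreover, inventing answers seems to take a smaller circuit than storing a proof.

This paper shows how to make inventing answers the more expensive option. After the preliminaries (Sections 2 and 3), an MDP is built that ends by selecting one of many *tests* (Section 4). A policy that answers according to a correct proof can meet only a few tests. If no correct proof exists, every policy that avoids rejection can meet more than half of them. This holds with no assumption. What remains is to find tests that are cheap to prepare for one at a time, but expensive to prepare for all together. Three kinds of tests give three results.

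1. If the permanent is exponentially hard for nondeterministic circuits, with any positive exponent, the problem is NEXP-complete under ordinary many-one reductions. If the polynomial hierarchy merely does not collapse, membership in PSPACE already has an unlikely consequence (Section 5).
2. If quantified Boolean formulas need ordinary circuits of size $2^{L^{2/3+\epsilon}}$, the problem is NEXP-complete under nonuniform and under nondeterministic reductions. In other words, if sufficiently large policies are ever needed, then it is NEXP-hard to tell when they are needed (Section 6).
3. If counting models modulo two needs circuits of size $2^{L^{1/2+\epsilon}}$, it is NEXP-hard under randomized reductions to distinguish two cases: some policy of the given size always succeeds, or even exponentially larger policies almost always fail (Section 7).

Related work and the origins of the techniques are discussed in Section 8.

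## 2. Markov Decision Processes

A succinct MDP $\mathcal M$ consists of a set of Boolean variables, whose assignments are the states, an initial state, a list of actions, and two circuits. One circuit gives the transition probabilities as binary fractions, and the other gives the integer reward of a state. The reward of a policy with horizon $T$ is the expected sum of the rewards of the states $s_0,\dots,s_T$. A succinct history-dependent policy is a circuit from histories to actions, and its size is its number of gates.

**Definition 1** *The bounded policy problem is the following: given a succinct MDP, a horizon $T$ in unary, a size bound $z$ in binary, and a rational $k$, decide whether some history-dependent policy of size at most $z$ has reward at least $k$.*

All MDPs built in this paper have a special form.

**Definition 2** *A game of length $T$ consists of a schedule, which assigns each of $T$ steps to either the planner or nature, and a circuit that computes an integer payoff from a string of $T$ bits. Each step appends a bit to the transcript: the planner chooses its bits, and nature tosses fair coins. A strategy is a circuit from partial transcripts to bits.*

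The size of a game is $T$ plus the size of its payoff circuit. Longer messages are sent one bit at a time, and plays that end early are padded with ignored steps. When the payoffs are 0 and 1, they are called losing and winning. A strategy wins *surely* if it wins with probability one.

A game is a succinct MDP with two actions and horizon $T$. The state is the transcript $u$, encoded as $u10^{T-|u|}$. The reward of a complete transcript is its payoff, and all other rewards are zero. The state and the history determine each other, so strategies and history-dependent policies can be converted into each other by adding $\mathrm{poly}(T)$ gates. For the same reason, all hardness results below also hold for stationary policies.

## 3. Complexity, Extractors, and Circuits

EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}}$. Each occurrence of poly stands for a fixed polynomial, and logarithms are in base two. Circuits have fan-in two and may use constants. A nondeterministic circuit has additional inputs, and accepts a string if some value of these inputs makes it output 1. A table with $K$ entries of at most $p$ bits, including their keys, is computed by a circuit of size $K\,\mathrm{poly}(p)$.

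**Definition 3** *A checker $\Phi$ of order $n$ is a pair of circuits. From a random string, the first computes $Q$ positions of a proof $b\in\{0,1\}^{2^n}$. From the random string and the bits of $b$ at these positions, the second accepts or rejects. The value $\mathrm{val}(\Phi)$ is the maximum, over $b$, of the probability of acceptance.*

The size of $\Phi$ is denoted by $N$. By padding, $n$ and $Q$ are powers of two and are at most $N$. Every language in NEXP has a polynomial-time map to checkers that sends members to checkers of value 1, and non-members to checkers of value at most $1/2$ (Babai, Fortnow, & Lund, 1991). It can be assumed that $N$ is large and depends only on the length of the input.

A function $E(v,s)$ with values in $\{0,1\}^w$ is an *extractor* if $E(v,s)$ is within statistical distance $1/8$ of uniform whenever $v$ is uniform on a set of at least $2^{2w}$ strings and the seed $s$ is uniform. It is *strong* if the same holds for the pair $(s,E(v,s))$. Two polynomial-time constructions are used, for inputs $v$ of $p\ge 2w$ bits.

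- There are extractors with seeds of $O(\log p)$ bits (Guruswami, Umans, & Vadhan, 2009).
- For $w\ge p^{1/3}$ and large $p$, there are strong extractors with seeds of $O(\log^3p)$ bits such that $v\mapsto E(v,s)$ is linear over $\mathbb F_2$ for every $s$ (Trevisan, 2001; Raz, Reingold, & Vadhan, 2002).

The field with $2^\ell$ elements can be constructed in time $\mathrm{poly}(\ell)$ (Shoup, 1990).

The following upper bounds explain why circuit lower bounds have to be assumed. The second is a rescaling of Liberatore's argument for P = PSPACE.

**Theorem 1** *The bounded policy problem is in* NEXP. *If the language of true quantified Boolean formulas has circuits of size $O(2^{I^\epsilon})$ on inputs of length $I$ for every $\epsilon>0$, then the problem is decidable in space $O(2^{I^\epsilon})$ for every $\epsilon>0$.*

*Proof.* Every policy has a circuit of exponential size. The bound $z$ can be truncated to this size, and a policy can then be guessed and evaluated in exponential time.

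An optimal action after a given history is computable in polynomial space by backward induction. Under the assumption, some optimal policy therefore has size $O(2^{I^{\epsilon/2}})$ on an instance of length $I$. Truncate $z$ to this size, and evaluate all the candidate circuits in turn, reusing space. □

Hence NEXP-hardness under uniform reductions implies an exponential circuit lower bound for quantified Boolean formulas at infinitely many lengths, unless all of NEXP is in space $O(2^{I^\epsilon})$ for every $\epsilon>0$.

## 4. Selecting a Test

Fix a checker $\Phi$ of size $N$ and order $n$, an integer $w\geq1$, and an integer $\gamma$ with $1\le\gamma\le\log 2n$. The game of this section ends either in rejection or with an *outcome* in $\{0,1\}^w$. Payoffs are attached to it in the later sections.

Let $F$ be the field of size $q=2^\ell$, the least power of two greater than $4nw2^n$. Let $\Gamma$ consist of the first $2^\gamma$ elements of $F$. A *word* is an element of $F^{2w}$. Let $E$ be an extractor from words to $\{0,1\}^w$ with $D=\mathrm{poly}(N,w)$ seeds. For $f\in F[Y]$ and $\zeta,y\in F$, define

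$$W_\zeta(f,y)=\big(f(y),f(\zeta y),\dots,f(\zeta^{2w-1}y)\big).$$

The next bound is the list-recovery argument for folded Reed–Solomon codes (Guruswami & Rudra, 2008; Guruswami et al., 2009).

**Theorem 2** *Let $\zeta$ generate $F^*$, and let $U$ be a set of fewer than $2^{2w}$ words. At most $q^{2w}$ polynomials $f$ of degree less than $2^n$ have $W_\zeta(f,y)\in U$ for at least $q/(2n)$ values of $y$.*

*Proof.* By counting dimensions, some nonzero multilinear polynomial $R$ in $2w$ variables vanishes on $U$. For $f$ as in the statement, the polynomial $R(f(Y),\dots,f(\zeta^{2w-1}Y))$ has degree less than $2w2^n<q/(2n)$, so it is zero.

Let $\xi$ be a root of $Y^{q-1}-\zeta$ in an extension of $F$. Then $\xi^{q^j}=\zeta^j\xi$. It follows that $\xi$ has $q-1$ distinct conjugates, so distinct polynomials of degree less than $2^n$ take distinct values at $\xi$. It also follows that $f(\zeta^j\xi)=f(\xi)^{q^j}$. Hence $f(\xi)$ is a root of $R(Z,Z^q,\dots,Z^{q^{2w-1}})$. This polynomial has degree less than $q^{2w}$, and it is nonzero because distinct multilinear monomials give distinct powers of $Z$. □

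The game maintains a list of *claims* about an unknown polynomial $f$. At level $d$, the degree of $f$ is less than $2^d$, and a claim is an equation $J_d(f)=v$. Here $J_d(f)$ is either the value of $f$ at a fixed point $\beta$, or the coefficient of $Y^{\,i\bmod 2^d}$ for a fixed $i$. Writing $f=f_0+Y^{2^{d-1}}f_1$, with $f_0$ and $f_1$ of degree less than $2^{d-1}$, gives

$$J_d(f)=c_0J_{d-1}(f_0)+c_1J_{d-1}(f_1).$$

For a value, $(c_0,c_1)=(1,\beta^{2^{d-1}})$. For a coefficient, it is $(1,0)$ or $(0,1)$, according to bit $d-1$ of $i$. The *selection game* is as follows.

**Commitment:** Nature draws $\zeta$ and $\alpha_1,\dots,\alpha_g$ in $F$, where $g=(8w+10)\ell$. The planner claims a value for each $f(\alpha_j)$. These claims start the list, at level $n$.

**Question:** Nature draws the random string of $\Phi$. The planner announces $Q$ bits, which $\Phi$ must accept. Nature draws one of the $Q$ positions, say $i$. The claim that the coefficient of $Y^i$ is the announced bit is added to the list.

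**Rounds:** For $d=n,\dots,1$:

1. Nature draws $y_d\in F$, and the planner announces a word $v_d$. The $2w$ claims that express $W_\zeta(f,y_d)=v_d$ are added.
2. For each claim $J_d(f)=v$, the planner announces $v'$ and $v''$, which must satisfy $c_0v'+c_1v''=v$.
3. Nature draws $r_d\in\Gamma$. Each claim is replaced by $J_{d-1}(f)=v'+r_dv''$.

**Outcome:** At level 0 every claim gives the value of a constant, and all these values must be equal. Nature draws $d\in\{1,\dots,n\}$ and a seed $s$. The outcome is $E(v_d,s)$.

The planner is rejected if any requirement is violated. The game is constructible in time $\mathrm{poly}(N,w)$.

**Theorem 3** *The selection game has the following properties.*

1. *If $\mathrm{val}(\Phi)=1$, some strategy of size $2^n\mathrm{poly}(N,w)$ is never rejected and has at most $2^{3\gamma n}\mathrm{poly}(N,w)$ possible outcomes.*
2. *For every strategy and every $X\subseteq\{0,1\}^w$ with $|X|\le 2^{w-1}$, the probability of rejection or of an outcome outside $X$ is at least*
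$$\theta=\frac{(1-\mathrm{val}(\Phi))\,(1-2^{-\gamma})^n}{8\ell QnD}.$$

*Proof.* For the first part, let $b$ be a proof that is always accepted. The planner starts from $f=\sum_ib_iY^i$, replaces $f$ by $f_0+r_df_1$ at the end of round $d$, and always answers truthfully. With $b$ built into the circuit, this takes $2^n\mathrm{poly}(N,w)$ gates. The outcome depends only on $\zeta$, $d$, $y_d$, $s$, and $r_1,\dots,r_n$. In particular, it does not depend on the points $\alpha_j$. There are therefore at most $nq^2D2^{\gamma n}$ outcomes, and $q\le 8nw2^n$.

For the second part, let $U$ be the set of words $v$ such that $E(v,s)\in X$ for all $s$. Since $E$ is an extractor, $|U|<2^{2w}$. The number $q-1$ has fewer than $\ell$ prime factors, so $F^*$ has at least $(q-1)/\ell$ generators. Thus $\zeta$ is a generator with probability at least $1/(2\ell)$. Fix such a $\zeta$.

Let $\Lambda$ consist of the constants and of the polynomials counted in Theorem 2, so that $|\Lambda|\le q^{2w+1}$. Let $\Lambda^+$ consist of $\Lambda$ and of all polynomials $f_0+Y^{2^{d-1}}f_1$ such that $1\le d\le n$, both $f_0$ and $f_1$ have degree less than $2^{d-1}$, and $f_0+rf_1\in\Lambda$ for two distinct values of $r$. Such a polynomial is determined by $d$, the two values, and the two members of $\Lambda$. Hence

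$$|\Lambda^+|\le|\Lambda|+nq^2|\Lambda|^2\le q^{4w+5}.$$

Two distinct members of $\Lambda^+$ agree at all the $\alpha_j$ with probability at most $2^{-g}=q^{-8w-10}$. With probability at least $1/2$, no two of them do. Fix such points.

Call a list of level $d$ *untenable* if no member of $\Lambda$ of degree less than $2^d$ satisfies it. Call a partial play *spoiled* if a requirement has been violated, or a word outside $U$ has been announced, or the current list is untenable.

At most one member of $\Lambda$ satisfies the claims of the commitment. Let $b$ be its sequence of coefficients, with those outside $\{0,1\}$ replaced by 0. If there is no such member, let $b$ be arbitrary. With probability at least $1-\mathrm{val}(\Phi)$, the checker rejects $b$. The planner then either violates a requirement or announces a bit that differs from $b$. The play is therefore spoiled before the first round with probability at least $(1-\mathrm{val}(\Phi))/Q$.

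Next, a play that is spoiled before round $d$ is spoiled after it with probability at least $(1-\frac1{2n})(1-2^{-\gamma})$. Only the case of an untenable list needs proof. The list contains claims at all the $\alpha_j$, so at most one $h\in\Lambda^+$ of degree less than $2^d$ satisfies it. This $h$ is determined before $y_d$ is drawn, and it is not in $\Lambda$. Thus $W_\zeta(h,y_d)\in U$ with probability less than $1/(2n)$. Outside this event, either $v_d\notin U$, or no member of $\Lambda^+$ of degree less than $2^d$ satisfies the enlarged list.

Consider the latter case, and assume that the planner meets the requirements of step 2. Suppose that two distinct values $r,r'$ of $r_d$ give lists satisfied by $h_r,h_{r'}\in\Lambda$, of degree less than $2^{d-1}$. Define

$$f_1=\frac{h_r-h_{r'}}{r-r'},\qquad f_0=h_r-rf_1.$$

By linearity, $J_{d-1}(f_0)=v'$ and $J_{d-1}(f_1)=v''$ for every claim. Then $f_0+Y^{2^{d-1}}f_1$ is a member of $\Lambda^+$ that satisfies the enlarged list, a contradiction. All values of $r_d$ except at most one therefore give an untenable list, as required.

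It follows that a spoiled play remains spoiled through all the rounds with probability at least $(1-2^{-\gamma})^n/2$. An untenable list of level 0 causes rejection, because $\Lambda$ contains the constants. If a word outside $U$ was announced, the last draws give a value of $E$ outside $X$ with probability at least $1/(nD)$. The product of these probabilities is $\theta$. □

## 5. Finding Policies of Bounded Size

The first test asks for the permanent of a matrix. The answer is short, so it is cheap to store. The payoff circuit cannot verify it, but the expectation of the payoff can.

Let $\nu(m)$ be the least size of a nondeterministic circuit that accepts exactly the pairs $(A,\mathrm{per}\,A)$ with $A\in\{0,1\}^{m\times m}$. Set $w=m^4$ and $\gamma=1$, and read an outcome $x$ as an $m\times m$ matrix of nonnegative integers of $m^2$ bits.

The *permanent game* starts with the selection game, and rejection pays $-1$. After outcome $x$, the planner announces an integer $y$ of $m^4$ bits. Nature then draws two independent uniform maps $\sigma,\tau$ from $\{1,\dots,m\}$ to $\{1,\dots,m'\}$, where $m'=2^{\lceil\log m\rceil}$. Let $Z(\sigma)=(m')^m\prod_ix_{i,\sigma(i)}$ if $\sigma$ is a permutation of $\{1,\dots,m\}$, and $Z(\sigma)=0$ otherwise. The payoff is

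$$-(y-Z(\sigma))(y-Z(\tau)).$$

Its expectation is $-(y-\mathrm{per}\,x)^2$. A strategy therefore has reward at least 0 if and only if it is never rejected and always announces the correct permanent.

**Theorem 4** *Let $m$ be sufficiently large. If $\mathrm{val}(\Phi)=1$, the permanent game has a policy of reward $0$ and size $2^{3n}\mathrm{poly}(N,m)$. If $\mathrm{val}(\Phi)<1$ and a policy of size $z$ has reward at least $0$, then $\nu(m)\le(z+1)\,\mathrm{poly}(N,m)$.*

*Proof.* In the first case, add to the strategy of Theorem 3 a table of the permanents of its possible outcomes.

In the second case, let $X$ be the set of possible outcomes of the policy. The policy is never rejected and $\theta>0$, so $|X|>2^{w-1}$. Let $p$ be a prime with $8\,m!<p\le16\,m!$. A uniform $x\in\{0,1\}^w$, reduced modulo $p$, is within distance $m^2p/2^{m^2}\le1/4$ of a uniform matrix over $\mathbb F_p$. The reduction $X_p$ of $X$ thus contains more than a quarter of these matrices.

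Fix $A\in\{0,1\}^{m\times m}$. For uniform $B$ and each $t\ne0$, the matrix $A+tB$ is uniform over $\mathbb F_p$. By averaging, some $B$ has $A+tB\in X_p$ for at least $(p-1)/4\ge m+1$ nonzero values of $t$.

The nondeterministic circuit guesses $B$, distinct nonzero $t_0,\dots,t_m$, and $m+1$ sequences of coins. It simulates the policy on each sequence, and obtains outcomes $x_i$ and announcements $y_i$. It checks that $x_i\equiv A+t_iB\pmod p$. Since the policy is correct on every play, $y_i\equiv\mathrm{per}(A+t_iB)$. The polynomial $t\mapsto\mathrm{per}(A+tB)$ has degree at most $m$, so interpolation gives $\mathrm{per}\,A$ modulo $p$. This determines $\mathrm{per}\,A\le m!$, which the circuit compares with its input. Some guess passes the checks, and every guess that passes them gives the correct value. □

**Theorem 5** *If there is $\epsilon>0$ such that $\nu(m)\ge2^{m^\epsilon}$ for all large $m$, then the bounded policy problem is* NEXP-*complete under polynomial-time many-one reductions.*

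*Proof.* Membership is in Theorem 1. Map a checker of size $N$ to the permanent game with $m=N^{\lceil3/\epsilon\rceil}$, size bound $z=2^{N^2}$, and reward bound 0. If the value is 1, a policy of size $2^{3N}\mathrm{poly}(N)\le z$ obtains this reward. Otherwise, every policy that obtains it has size at least $2^{N^3}/\mathrm{poly}(N)>z$. □

The same reduction shows that size $z$ cannot be distinguished from size $z^c$, for any constant $c$. By the #P-hardness of the permanent (Valiant, 1979), the assumption holds if unsatisfiability requires nondeterministic circuits of size $2^{I^{\epsilon'}}$ at all large lengths $I$, for some $\epsilon'>0$.

The construction also scales down to the usual assumption on the polynomial hierarchy.

**Theorem 6** *If the bounded policy problem is in* PSPACE, *then either the polynomial hierarchy collapses, or there is a single constant $c$ such that every language in* NP *agrees, at infinitely many input lengths $I$, with a language decidable in space $O(I^c)$.*

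*Proof.* If $\nu$ is polynomially bounded, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ and the hierarchy collapses (Valiant, 1979; Yap, 1983). Assume that it is not, and fix a language in NP.

For an input of length $I$, consider the checker that tests a random clause of the Cook–Levin formula. Its order is $O(\log I)$. A clause is computed from its index by $\mathrm{poly}(\log I)$ operations and a lookup in the input, so the checker can be built in time $O(I^2)$.

Build the permanent game with $m=I$, and take as $z$ the size in the first part of Theorem 4. The value of $z$ is a polynomial in $I$ whose degree depends on the language. However, $z$ is written in binary, so the reduction runs in a polynomial time whose degree does not. By Theorem 4, the reduction is correct at every length at which $\nu(I)$ exceeds a certain polynomial, and there are infinitely many such lengths. Composing it with a polynomial-space algorithm for the bounded policy problem proves the claim. □

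## 6. Hardness from Large Policies

The circuit in Theorem 4 is nondeterministic because it has to guess a history that leads to a given test. Guessing can be avoided if the number of tests is smaller than the cost of a single test, since one history per test can then be stored in a table. The tests must now be games in their own right.

**Definition 4** *A test family $G$ is a game with payoffs 0 and 1 whose payoff circuit has an additional input $x\in\{0,1\}^w$. Fixing $x$ gives the test $G(x)$. A circuit that reads $x$ and a partial transcript masters $G$ with error $\delta$ if it wins $G(x)$ with probability at least $1-\delta$ for more than half of the strings $x$.*

Let $\Pi(\Phi,G)$ be the game in which rejection in the selection game loses, and an outcome $x$ is followed by $G(x)$. In the next statement, poly is a polynomial in $N$ and the size of $G$.

**Theorem 7** *If $\mathrm{val}(\Phi)=1$ and each $G(x)$ is won surely by some strategy of size at most $\lambda$, where $\lambda\ge1$, then $\Pi(\Phi,G)$ is won surely by a strategy of size $2^{3\gamma n}\lambda\cdot\mathrm{poly}$.*

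*If $\mathrm{val}(\Phi)<1$, $0\le\delta<1$, and a strategy of size $z$ loses $\Pi(\Phi,G)$ with probability at most $\theta\delta$, then a circuit of size $z+2^w\mathrm{poly}$ masters $G$ with error $\delta$.*

*Proof.* For the first part, combine the strategy of Theorem 3 with one strategy for each of its possible outcomes.

For the second, let $X$ be the set of strings $x$ for which there is a selection transcript with outcome $x$ after which the strategy wins with probability at least $1-\delta$. If $|X|\le2^{w-1}$, Theorem 3 shows that the strategy loses with probability greater than $\theta\delta$. Hence $|X|>2^{w-1}$. The mastering circuit looks up such a transcript for $x$ in a table, prefixes it to the transcript of the test, and evaluates the strategy once. □

Let $\Psi$ be a prenex quantified Boolean formula with $L$ variables whose matrix is a circuit. For a string $u$ of at most $L$ bits, let $\Psi(u)$ be the truth value obtained by fixing the first $|u|$ variables to $u$.

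**Assumption Q** *There are $\epsilon>0$ and formulas $\Psi_L$ with $L$ variables, constructible in time $\mathrm{poly}(L)$, such that $u\mapsto\Psi_L(u)$ requires circuits of size $2^{L^{2/3+\epsilon}}$ for all large $L$.*

A game that can be won surely is a true quantified formula, and a circuit for $\Psi(u)$ gives a winning strategy. Assumption Q therefore holds if some such games, of length $L$ and constructible in time $\mathrm{poly}(L)$, require optimal policies of size $2^{L^{2/3+\epsilon}}$.

The assumption provides one hard function. The next theorem splits it into pieces that are individually much easier than any half of them together.

**Theorem 8** *Under Assumption Q with $\epsilon\le1/3$, for all large $L$ there are a test family $G$ of size $\mathrm{poly}(L)$ and an integer $\lambda$ with $2^w\le\lambda\le2^{2L}$ such that each $G(x)$ is won surely by a strategy of size $\lambda$, but no circuit of size $2^{L^{\epsilon/3}}\lambda$ masters $G$ with error 0.*

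*Proof.* Write $\Psi=\Psi_L$, and set $w=\lceil L^{1/3}\rceil$, $a=w^2$, and $\rho=\lceil L^{\epsilon/2}\rceil$. For $A\subseteq\{0,1\}^d$, let $c(A)$ be the least size of a circuit that computes $\Psi(u)$ on all strings $u$ with a prefix in $A$. Let $C(d)$ be the maximum of $c(A)$ over the affine subspaces $A\subseteq\{0,1\}^d$ of dimension at most $a$. Set $C(d)=0$ for $d>L$. By assumption, $C(0)\ge2^{L^{2/3+\epsilon}}$.

A test family $G_A$ is associated with each such $A$ with $d\le L-w$. Let $A'=A\times\{0,1\}^w$, and let $\pi$ be an affine map from $\{0,1\}^{a+w}$ onto $A'$. Let $E_s:\{0,1\}^{a+w}\to\{0,1\}^w$ be the strong linear extractor with seed $s$.

In $G_A(x)$, nature draws a seed $s$, a point $\xi\in\{0,1\}^{a+w}$, and the encoding of a string $u$. The planner wins at once unless $E_s$ is onto, $E_s(\xi)=x$, and $\pi(\xi)$ is a prefix of $u$. If these conditions hold, the planner claims a value for $\Psi(u)$ and defends it. While $|u|<L$, it claims values for $\Psi(u0)$ and $\Psi(u1)$, which must yield the current claim under the next quantifier, and nature picks one of them as the new claim. The last claim is compared with the matrix. Truthful play wins surely, and a false first claim loses with positive probability.

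For each seed with $E_s$ onto, $\pi(E_s^{-1}(x))$ is an affine subspace of $\{0,1\}^{d+w}$ of dimension at most $a$. Using one circuit per seed, truthful play in $G_A(x)$ has size at most

$$\lambda_d=2^{O(\log^3L)}\,(C(d+w)+2^w).$$

This number is between $2^w$ and $2^{2L}$. If the theorem fails for a large $L$, then every $G_A$ is mastered with error 0 by a circuit of size $2^\rho(C(d+w)+2^w)$. Fix $A$ and such a circuit, and let $X$ be the set of tests it wins surely.

Call $\xi$ *covered* if $E_s(\xi)\in X$ for some seed with $E_s$ onto. A linear map that is not onto sends the uniform distribution to distance at least $1/2$ from uniform. Since the extractor is strong, at most a quarter of the seeds give such maps. If there were $2^{2w}$ uncovered points, a random one would satisfy $E_s(\xi)\in X$ with probability at least $3/8$, which is more than these seeds allow. So fewer than $2^{2w}$ elements of $A'$ have no covered preimage.

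A circuit for $\Psi(u)$ on the strings with a prefix in $A$ is now built by cases.

1. The strings of length less than $d+w$ number fewer than $2^{a+w}$, and are tabulated.
2. Suppose that the prefix of $u$ in $A'$ has a covered preimage. A table with at most $2^{a+w}$ entries gives suitable $s$, $\xi$, and $x\in X$. One evaluation of the mastering circuit gives its first claim, which is $\Psi(u)$.
3. For each remaining $u_0\in A'$, the extensions by fewer than $a$ bits are tabulated. The longer extensions are handled by a circuit for the subspace $\{u_0\}\times\{0,1\}^a$.

For large $L$, this proves

$$C(d)\le2^\rho\,C(d+w)+2^{2w}\,C(d+w+a)+2^{2a}.$$

For $L-w<d\le L$, a table gives $C(d)\le2^{2a}$. Let $\sigma=(\rho+2)/w$. Downward induction on $d$ yields $C(d)\le3\cdot2^{2a+\sigma(L-d)}$. Indeed, $2^{\rho-\sigma w}=1/4$ and $2^{2w-\sigma a}\le1/4$, so the three terms of the recurrence contribute at most $1/4$, $1/4$, and $1/3$ of this bound. Therefore $C(0)\le2^{O(L^{2/3+\epsilon/2})}$, a contradiction. □

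**Theorem 9** *Under Assumption Q, the bounded policy problem is* NEXP-*complete under many-one reductions computed by polynomial-size circuits. Moreover, every language in* NEXP *is decidable in nondeterministic polynomial time with an oracle for the problem.*

*Proof.* Decreasing $\epsilon$ if necessary, assume $\epsilon\le1/3$. For checkers of size $N$, take $G$ and $\lambda$ from Theorem 8 with $L=N^{\lceil6/\epsilon\rceil}$. No circuit of size $2^{N^2}\lambda$ masters $G$ with error 0.

Map $\Phi$ to $\Pi(\Phi,G)$ with $\gamma=1$, size bound $z=2^{4N}\lambda$, and reward bound 1. By Theorem 7, the instance is positive if $\mathrm{val}(\Phi)=1$. If it is positive and $\mathrm{val}(\Phi)<1$, then a circuit of size $z+2^w\mathrm{poly}(N)\le2z$ masters $G$, which is impossible. Since $G$ and $\lambda$ depend only on $N$, this is the nonuniform reduction.

The oracle machine guesses $G$ and $\lambda\ge2^w$, and verifies the lower bound by a second query. Consider the game in which nature draws $x$, and the planner either declines, for payoff 0, or plays $G(x)$. Winning pays 1 and losing pays $-2^{T}$, where $T$ is the length of $G$. Playing a test that is not won surely has negative expectation. A policy of reward at least $1/2+2^{-w}$ therefore gives a circuit that masters $G$ with error 0. Conversely, such a circuit and a table of the tests to decline give a policy of that reward.

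The machine accepts if the first instance is positive and the second game has no policy of size $3z$ and reward at least $1/2+2^{-w}$. If $\mathrm{val}(\Phi)=1$, it accepts on the guess given by Theorem 8. If $\mathrm{val}(\Phi)<1$, then for any guess a positive first instance gives a mastering circuit of size $2z$. This gives a policy of size $3z$ for the second game, so the machine rejects. □

**Corollary 1** *Under Assumption Q, the bounded policy problem is in* PSPACE *if and only if* PSPACE = NEXP, *and it is in* EXP *if and only if* EXP = NEXP.

## 7. Approximate Bounds

In the previous reductions, a small policy may miss the reward bound by an exponentially small amount. This section shows that hardness does not depend on such precision.

**Definition 5** *An instance of the $\beta$-gap problem consists of a succinct MDP, a unary horizon $T$ such that every run has total reward 0 or 1, and a binary size bound $z$. Let $I$ be the size of the MDP plus $T$. The instance is positive if some policy of size $z$ has reward 1. It is negative if every policy of size $2^{I^\beta}z$ has reward at most $2^{-I^\beta}$.*

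**Assumption P** *There are $\epsilon>0$ and Boolean formulas $\varphi_L$ with $L$ variables, constructible in time $\mathrm{poly}(L)$, with the following property. For all large $L$, circuits of size $2^{L^{1/2+\epsilon}}$ are required to compute, from a string $u$ of at most $L$ bits, the parity of the number of models of $\varphi_L$ that extend $u$.*

Arithmetizing $\varphi_L$ in characteristic two gives an efficiently computable polynomial $\hat\varphi$ of total degree at most $e=\mathrm{poly}(L)$. Let $K$ be the smallest field of characteristic two with at least $16L(e+1)$ elements. For a string $u$ over $K$ of length at most $L$, define

$$P(u)=\sum_{b\in\{0,1\}^{L-|u|}}\hat\varphi(u,b).$$

On Boolean strings, $P$ is the function of Assumption P. On the strings of any one length, it is a polynomial of total degree at most $e$. Let $c(a)$ be the circuit size of $P$ on the strings with prefix $a$, and let $S_j$ be the maximum of $c(a)$ over $a\in K^j$.

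In the game $H(a)$, nature draws a length between $|a|$ and $L$, each with probability at least $1/(2L)$. It then draws a uniform string $u$ of that length with prefix $a$. The planner claims a value for $P(u)$ and defends it by the sum-check protocol (Lund, Fortnow, Karloff, & Nisan, 1992). While $|u|<L$, it specifies $\tau\mapsto P(u\tau)$ by its values at $e+1$ fixed points. The values of this polynomial at 0 and 1 must add up to the current claim, and its value at a random $\tau$ becomes the claim for $u\tau$. The last claim is compared with $\hat\varphi$. A false first claim wins with probability at most $Le/|K|\le1/2$.

Set $t=\lceil\sqrt L\,\rceil$, $w=t\log|K|$, and $\delta=1/(12L(e+1))$. For $|a|\le L-t$, define the test family $G_a(x)=H(ax)$, where $x\in K^t$.

**Theorem 10** *The following statements hold.*

1. *$H(a)$ is won surely by a strategy of size $c(a)+\mathrm{poly}(L)$.*
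2. *If a circuit of size $s$ masters $G_a$ with error $\delta$, or wins $H(a)$ with probability at least $1-\delta$, then $c(a)\le(s+2^w)\,\mathrm{poly}(L)$.*
3. *At least three quarters of the strings $a\in K^j$ satisfy $S_j\le(c(a)+1)\,\mathrm{poly}(L)$.*

*Proof.* In truthful play, each move is a bit of $P$ on a string with prefix $a$. This proves the first part.

The other parts use the averaging argument of Theorem 4. If $X\subseteq K^j$ has density at least $1/4$, then every $x\in K^j$ has a direction $b$ such that $x+\tau b\in X$ for at least $e+1$ nonzero values of $\tau$.

For the second part, let $X$ be the set of tests won with probability at least $1-\delta$. In these tests the first claim is false with probability at most $2\delta$. Conditioned on any one length, it is false with probability at most $4L\delta=1/(3(e+1))$. Tabulate, for each $x\in K^t$, a direction $b$ and $e+1$ values $\tau$ as above. To compute $P(axy)$, draw a uniform $y'$ of the same length as $y$, and obtain from the circuit its first claims on the strings

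$$a\,(x+\tau b)\,(y+\tau y').$$

Each suffix $y+\tau y'$ is uniform, so all these claims are true with probability at least $2/3$. Interpolation at $\tau=0$ then gives $P(axy)$. The majority of $\mathrm{poly}(L)$ trials is correct on all inputs for some fixed choice of the randomness. The extensions of $a$ by fewer than $t$ symbols are tabulated. For $H(a)$, the same argument applies with $x$ empty.

For the third part, choose $s$ such that at least a quarter of the strings have $c(a)\le s$, and at least three quarters have $c(a)\ge s$. Every prefix in $K^j$ lies on a line with $e+1$ points of the first kind. Interpolating between their circuits gives $S_j\le(e+1)s+\mathrm{poly}(L)$. □

**Theorem 11** *Under Assumption P, there is $\beta>0$ such that the $\beta$-gap problem is* NEXP-*hard under randomized polynomial-time reductions with nonadaptive queries and one-sided error. It is also* NEXP-*hard under many-one reductions computed by polynomial-size circuits.*

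*Proof.* Let $\Phi$ be a checker of size $N$ whose value is 1 or at most $1/2$. Set $L=N^{\lceil6/\epsilon\rceil}$, $\rho=\lceil L^{\epsilon/2}\rceil\ge N^3$, and $R=2^{N^2}$. There is $j\le L-t$ such that

$$S_j>2^\rho(S_{j+t}+2^w).\tag{1}$$

Otherwise, $S_j+2^w\le2^{\rho+1}(S_{j+t}+2^w)$ for all these $j$. A table gives $S_j\le2^w\mathrm{poly}(L)$ for $j>L-t$. Hence $S_0\le2^{(\rho+1)L/t+w}\mathrm{poly}(L)=2^{O(L^{1/2+\epsilon/2})}$, contrary to the assumption.

Take $\gamma=\log2n$. If $\mathrm{val}(\Phi)\le1/2$, then $\theta\ge\theta_0=1/(32\ell QnD)$. Let $\Pi_a$ and $H_a$ be the games in which the planner has to win $N/(\theta_0\delta)$ consecutive copies of $\Pi(\Phi,G_a)$ and of $H(a)$, respectively. These games have size $\mathrm{poly}(N)$, so $\beta$ can be chosen with $I^\beta\le N$ for all of them.

A strategy that wins one copy surely can be reused in all the copies. Theorems 7 and 10 therefore give two facts, for large $N$ and $z\ge2^w$.

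(a) If $\mathrm{val}(\Phi)=1$ and $z\ge R(S_{|a|+t}+2^w)$, then $(\Pi_a,z)$ is positive.

(b) If $c(a)\le Rz$, then $(H_a,2Rz)$ is positive.

Conversely, suppose that one of these instances is not negative. Some policy of size $2^Nz$ then wins all the copies with probability greater than $2^{-N}$. After some transcript of the earlier copies, it loses the next one with probability at most $\theta_0\delta$. Fixing this transcript and applying Theorems 7 and 10 gives $c(a)\le2^Nz\,\mathrm{poly}(N)$, where $\mathrm{val}(\Phi)\le1/2$ is assumed in the case of $\Pi_a$. This proves two more facts.

(c) If $\mathrm{val}(\Phi)\le1/2$ and $(\Pi_a,z)$ is not negative, then $c(a)\le Rz$.

(d) If $(H_a,z)$ is not negative, then $c(a)\le Rz$.

The reduction draws a uniform $a\in K^j$ for each $j\le L-t$. For each power of two $z$ between $2^w$ and $2^{L^2}$, it queries $(\Pi_a,z)$ and $(H_a,2Rz)$. It accepts if, for some pair, the first answer is yes and the second is no. Instances that are neither positive nor negative may be answered arbitrarily.

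If $\mathrm{val}(\Phi)\le1/2$, the reduction never accepts, by (c) and (b). If $\mathrm{val}(\Phi)=1$, consider $j$ satisfying (1), and the least power of two $z\ge R(S_{j+t}+2^w)$. This $z$ is in the queried range, because $S_{j+t}\le2^{O(L\log L)}$. The first answer is yes by (a). With probability at least $3/4$, inequality (1) and Theorem 10 give $c(a)>2R^2z$, since $2^\rho$ exceeds $R^3$ by more than any polynomial factor. The second answer is then no by (d).

Finally, a pair $(a,z)$ with these two properties can be fixed for each $N$. By (a) and (c), the map from $\Phi$ to $(\Pi_a,z)$ is then a many-one reduction. □

## 8. Conclusions

A unary bound on policy size lowers the complexity of planning from PSPACE to $\mathrm{NP^{PP}}$. Under any of three worst-case circuit lower bounds, a binary bound raises it to NEXP. In that case the best policy within a memory budget is harder to recognize than the best policy overall, unless PSPACE = NEXP.

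The hardness results are conditional, and Theorem 1 shows that a condition of this kind is to be expected. The necessary and the sufficient conditions do not yet match. The former is a lower bound for quantified formulas with some positive exponent, at infinitely many lengths. The latter asks for an exponent above $2/3$, at all large lengths. Closing this gap is an open problem. The exponential time hypothesis, a refutation of which has been announced (OpenAI, 2026), is not assumed: Theorem 5 allows any positive exponent, and Assumptions Q and P ask for exponents below one on formulas of arbitrary polynomial size.

Earlier work on succinct policies shows that they can be large (Liberatore, 2004; Allender et al., 2002), or separates the circuit classes needed for models, policies, and value functions (Zhu, Huang, & Russell, 2024; Feng & Zhong, 2024). For the bounded policy problem, no lower bound beyond PSPACE-hardness appears to have been known. The obstacle noted by Liberatore parallels one for circuit minimization, where natural hardness proofs imply circuit lower bounds (Kabanets & Cai, 2000). Theorems 5 and 9 prove implications in the opposite direction. Nonuniform and nondeterministic reductions are also the ones under which time-bounded Kolmogorov complexity is known to be EXP-complete (Allender, Buhrman, Koucký, van Melkebeek, & Ronneburger, 2006).

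A game that is sound only against small strategies is a public-coin argument system. Kilian's (1992) arguments, scaled up, would give another route to NEXP-hardness, but they assume collision-resistant hashing with subexponential security. Pass and Venkitasubramaniam (2020) obtain nontrivial arguments from $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$, but theirs are not succinct. Ball and Guan (2026) force a prover to use memory by combining nondeterministic hardness with cryptography. The games of Section 7 can be read as succinct arguments obtained from a worst-case lower bound alone. Their parameters are chosen nonuniformly, and their soundness holds against provers up to a fixed size bound.

Several ingredients have been used before.

- Making circuit size count stored secrets is the approach of Hirahara (2022), whose secrets are random tables included in the instance. Huang, Ilango, and Ren (2023) use computationally sound proofs to prove hardness of circuit minimization problems.
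- Dispersers were applied to minimization problems by Umans (1999), and list-recoverable codes to commitments by Bitansky, Kalai, and Paneth (2018).
- Binding a prover to a polynomial because its messages lie in a small set comes from Miltersen and Vinodchandran (2005) and Shaltiel and Umans (2009). Random folding with evaluations at outside points is used by Ben-Sasson, Goldberg, Kopparty, and Saraf (2020).
- Eliciting a count by a quadratic payoff follows Azar and Micali (2012). Interpolating the permanent follows Lipton (1991). Hardness of sampling solved instances has been derived from nondeterministic hardness by Shaltiel and Silbak (2024).

The new steps are the selection game and the extraction, from a single hard function, of tests that are individually cheap and jointly expensive. The first has polynomial length although its proofs and its set of tests are exponentially large. The second replaces the random tables, which do not fit in a succinct MDP.

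## References

Allender, E., Arora, S., Kearns, M., Moore, C., & Russell, A. (2002). A note on the representational incompatibility of function approximation and factored dynamics. *NIPS*.

Allender, E., Buhrman, H., Koucký, M., van Melkebeek, D., & Ronneburger, D. (2006). Power from random strings. *SIAM Journal on Computing*, 35.

Azar, P., & Micali, S. (2012). Rational proofs. *STOC*.

Babai, L., Fortnow, L., & Lund, C. (1991). Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1.

Ball, M., & Guan, J. (2026). A complexity-theoretic approach to proofs of space. arXiv:2608.08993.

Ben-Sasson, E., Goldberg, L., Kopparty, S., & Saraf, S. (2020). DEEP-FRI: Sampling outside the box improves soundness. *ITCS*.

Bitansky, N., Kalai, Y. T., & Paneth, O. (2018). Multi-collision resistance: A paradigm for keyless hash functions. *STOC*.

Feng, G., & Zhong, H. (2024). Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. *NeurIPS*.

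Guruswami, V., & Rudra, A. (2008). Explicit codes achieving list decoding capacity. *IEEE Transactions on Information Theory*, 54.

Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56.

Hirahara, S. (2022). NP-hardness of learning programs and partial MCSP. *FOCS*.

Huang, Y., Ilango, R., & Ren, H. (2023). NP-hardness of approximating meta-complexity: A cryptographic approach. *STOC*.

Kabanets, V., & Cai, J.-Y. (2000). Circuit minimization problem. *STOC*.

Kilian, J. (1992). A note on efficient zero-knowledge proofs and arguments. *STOC*.

Liberatore, P. (2004). On polynomial sized MDP succinct policies. *Journal of Artificial Intelligence Research*, 21, 551–577.

Lipton, R. (1991). New directions in testing. In *Distributed Computing and Cryptography*.

Lund, C., Fortnow, L., Karloff, H., & Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM*, 39.

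Miltersen, P. B., & Vinodchandran, N. V. (2005). Derandomizing Arthur–Merlin games using hitting sets. *Computational Complexity*, 14.

Mundhenk, M., Goldsmith, J., Lusena, C., & Allender, E. (2000). Complexity of finite-horizon Markov decision process problems. *Journal of the ACM*, 47.

OpenAI (2026). The Exponential Time Hypothesis is false. Preprint.

Pass, R., & Venkitasubramaniam, M. (2020). Is it easier to prove theorems that are guaranteed to be true? *FOCS*.

Puterman, M. (1994). *Markov Decision Processes*. Wiley.

Raz, R., Reingold, O., & Vadhan, S. (2002). Extracting all the randomness and reducing the error in Trevisan's extractors. *Journal of Computer and System Sciences*, 65.

Shaltiel, R., & Silbak, J. (2024). Explicit codes for poly-size circuits and functions that are hard to sample on low entropy distributions. *STOC*.

Shaltiel, R., & Umans, C. (2009). Low-end uniform hardness versus randomness tradeoffs for AM. *SIAM Journal on Computing*, 39.

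Shoup, V. (1990). New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54.

Trevisan, L. (2001). Extractors and pseudorandom generators. *Journal of the ACM*, 48.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*.

Valiant, L. (1979). The complexity of computing the permanent. *Theoretical Computer Science*, 8.

Yap, C. (1983). Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science*, 26.

Zhu, H., Huang, B., & Russell, S. (2024). On representation complexity of model-based and model-free reinforcement learning. *ICLR*.
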